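\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Low SNR Capacity of a Hard Decision AWGN Channel with a Finite Quantized Energy Buffer: Markov Schedules and a Devil's Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study an AWGN channel whose transmitter harvests energy in quanta and stores it in a finite buffer. The input is peak limited and the arrivals are i.i.d.\ with full support. There is no feedback, and the receiver does not know the buffer state. For a hard decision receiver, any buffer size and every SNR below a positive threshold, we prove that a Markov schedule achieves the capacity exactly: the message selects the sign of each symbol, and its energy depends only on the time and the energy available. For a one-quantum buffer, unit peak energy and an explicit open set of arrival laws, an optimal schedule is generated by a circle rotation, and the capacity is the maximum of a strictly concave function of the rotation number. Along a line of arrival laws the optimal rotation number is a devil's staircase. Hence, at each such SNR, there are uncountably many arrival laws for which no periodic schedule, and no finite state scheme driven by i.i.d.\ letters, attains the capacity. For an unquantized receiver we obtain the leading low SNR term of the capacity, in explicit form on the same line.
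\end{abstract}

\section{Introduction}
The capacity of an AWGN channel with an energy harvesting transmitter is known when the energy buffer is infinite (\cite{RSV}, \cite{OU1}) and when there is no buffer (\cite{RSV}, \cite{OU2}). A finite buffer is harder, because its content is a state which has memory, depends on past inputs and is hidden from the receiver. \cite{DSR} studies Markov energy management policies when the buffer state is available at the receiver (BSIR). With no BSIR, it describes the capacity as a limit over Shannon strategies \cite{Shannon} which look at the last $m$ states, $m\to\infty$. This leaves open what an optimal transmitter has to remember and how it manages its energy.

Later work has mostly provided multi-letter expressions and bounds. \cite{SNO} proves an $n$-letter formula and, extending \cite{DFO}, approximates the AWGN capacity within 3.85 bits. \cite{JA} treats constant arrivals. \cite{MH} studies discrete channels and conjectures that strategy letters depending on the current energy state are sufficient. \cite{TOYU} reduces the noiseless binary channel with a unit battery to a timing channel. \cite{SSP} computes its capacity by convex optimization and also considers noisy versions with feedback. High noise expansions for finite state channels are developed in \cite{Pfister}. None of these identifies a capacity achieving policy for a noisy channel with random arrivals and a finite nonzero buffer, without feedback or receiver side information.

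In this paper we identify such policies for the quantized energy model of \cite{DSR}, with a peak constraint, arrivals of full support and a hard decision receiver. The results are exact at every SNR below a positive threshold. For any buffer size, the transmitter needs only its current energy level and a clock. This proves the analogue of the conjecture in \cite{MH} in our setting. For a unit buffer, unit peak energy and an open set of arrival laws, we find an optimal schedule. It saves energy in a fraction $\omega^*$ of the slots, spaced as evenly as possible. For uncountably many arrival laws $\omega^*$ is irrational, and then no finite order $m$ with i.i.d.\ strategy letters attains the capacity. For the unquantized output we determine only the first order term at low SNR.

The main step is a converse which replaces an arbitrary history dependent strategy by a random schedule. It uses the fact that, without feedback, one output changes the receiver's odds on any decision of the transmitter very little. This resembles the way differential privacy prevents overfitting \cite{Dwork}. The optimality of evenly spaced sequences for multimodular costs is due to \cite{Hajek} (see also \cite{AGH}), and the staircase for convex pair interactions to \cite{Hubbard} and \cite{BB}. To use these ideas we prove that the relevant hidden Markov entropy has the required convexity at all ranges.

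Section II describes the model. Section III shows that Markov schedules achieve the capacity. Section IV finds the optimal schedules for a unit buffer. Section V considers the unquantized output, and Section VI concludes. The proofs are in the appendices.

\section{Model and Notation}
Time is slotted and energy is counted in quanta. The arrivals $\{Y_k\}$ are i.i.d.\ non-negative integers. At the start of slot $k$ the buffer holds $E_k\in\{0,\dots,\Gamma\}$ quanta, with $E_1=0$, and $\hat E_k=E_k+Y_k$ quanta are available. The peak energy is $J$. Both $\Gamma$ and $J$ are positive integers. The input satisfies
\begin{equation}
X_k\in\{0,\pm1,\pm\sqrt2,\dots,\pm\sqrt J\},\qquad X_k^2\le \hat E_k,\qquad E_{k+1}=\min\{\Gamma,\hat E_k-X_k^2\}.
\end{equation}
The encoder may choose $X_k$ as any function of the message and $Y^k=(Y_1,\dots,Y_k)$. Except in Section V, the receiver observes only
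\[
W_k=\operatorname{sgn}(X_k+N_k),
\]
where $\{N_k\}$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the arrivals. $C$ denotes the capacity in nats under average probability of error.

Let $K=\Gamma+J$ and $S_k=\min\{\hat E_k,K\}$. Then $E_{k+1}$ is a function of $(S_k,X_k)$, and it equals $\Gamma$ whenever $S_k=K$. Throughout we assume \emph{full support}: for some $\epsilon>0$,
\begin{equation}\label{supp}
P(Y_1=y)\ge\epsilon\quad(0\le y<K),\qquad P(Y_1\ge K)\ge\epsilon .
\end{equation}
Poisson and geometric arrivals are examples.

A \emph{rule} is a map $u:\{0,\dots,K\}\to\{0,\dots,J\}$ with $u(s)\le s$ and $u(K)=J$. A \emph{Markov schedule} is a deterministic sequence of rules $\mathbf u=u_1u_2\cdots$. It is used with a codebook of signs. If the codeword is $(\xi_k)$, $\xi_k=\pm1$, the node sends
\begin{equation}\label{sig}
X_k=\xi_k\sqrt{u_k(S_k)} .
\end{equation}
The law of the process $Z_k=\xi_kW_k$ does not depend on the codeword. Define
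\[
R(\mathbf u)=\ln 2-\limsup_{n\to\infty}\tfrac1nH(Z^n).
\]

\section{Capacity with a Finite Buffer and No BSIR}
Our first result holds for every buffer size.

\begin{theorem}\label{T1}
Assume (\ref{supp}). There is $\sigma_0=\sigma_0(\Gamma,J,\epsilon)<\infty$ such that, for every $\sigma\ge\sigma_0$, signalling (\ref{sig}) achieves all rates below $R(\mathbf u)$, and the hard decision capacity is
\begin{equation}\label{cap}
C=\max_{\mathbf u}R(\mathbf u).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\textbf{Remarks:} Equation (\ref{cap}) has no error term. Below the threshold SNR, nothing is gained by remembering past arrivals or by letting the message influence the amplitudes. The maximum is still over infinite sequences. In the next section we reduce it to one real variable for a unit buffer, and show that the dependence on time can be essential.

\section{Optimal Schedules for a Unit Buffer}
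Let $\Gamma=J=1$, so that in each slot the node sends a BPSK symbol or is silent. Put
\[
p=P(Y_1=0),\qquad q=P(Y_1=1),\qquad r=P(Y_1\ge2),
\]
all positive. A rule only has to decide what to do when exactly one quantum is available. We write $w_k=1$ if it is saved and $w_k=0$ if it is spent. The greedy policy is $w_k\equiv0$.

For $\omega\in[0,1]$, the \emph{rotation schedule} (or Sturmian sequence) with phase $x$ is
\begin{equation}\label{rot}
w_k=\lfloor k\omega+x\rfloor-\lfloor (k-1)\omega+x\rfloor .
\end{equation}
It is periodic if and only if $\omega$ is rational. We denote its rate by $R(\omega)$; in the range of SNR considered, this does not depend on $x$.

With $\eta=1-p^2-q^2$ and $b^*=(p(1-p)+qr)/\eta$, we consider the open set of arrival laws given by
\begin{equation}\label{twist}
\eta\,[\,pq+(p-q)(y-b^*)\,]>p^2q(1-p)\quad\text{for } y=r\text{ and } y=1 .
\end{equation}
It contains all laws with $|p-q|\le pq/3$. Indeed $b^*\in[0,1]$ and, for these laws, $\eta>0.49$. The left side is thus at least $2\eta pq/3$, while the right side is at most $pq/4$.

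A \emph{finite state scheme} has i.i.d.\ letters $\Theta_k$ and a memory $T_k$, both in finite sets, with $T_1$ fixed. The input $X_k$ and the next memory $T_{k+1}$ are fixed functions of $(T_k,E_k,Y_k,\Theta_k)$. Its rate is $\limsup_n I(\Theta^n;W^n)/n$. This class includes periodic schedules, randomized stationary Markov policies, the order $m$ strategies of \cite{DSR} with i.i.d.\ letters, and strategy letters forming a finite Markov chain of any order.

\begin{theorem}\label{T2}
Let $\Gamma=J=1$, $p,q,r>0$, and let (\ref{twist}) hold. There is $\sigma_0$, uniform over compact sets of such laws, such that the following hold for every $\sigma\ge\sigma_0$.
\begin{enumerate}
\item[(a)] $C=\max_{0\le\omega\le1}R(\omega)$.
\item[(b)] $R$ is continuous and strictly concave, with a corner at every rational in $(0,1)$. In particular it has a unique maximizer $\omega^*$.
\item[(c)] If $\omega^*$ is irrational, every finite state scheme has rate strictly less than $C$.
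\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The next result shows that case (c) occurs.

\begin{theorem}\label{T3}
Let $\Gamma=J=1$ and $p=q=\lambda\in[1/3,\,0.49]$. There is $\sigma_0$ such that, for each fixed $\sigma\ge\sigma_0$, the map $\lambda\mapsto\omega^*$ is continuous, non-decreasing and onto $[0,1/2]$. Every rational value in $(0,1/2)$ is taken on an interval of positive length. The set of $\lambda$ with irrational $\omega^*$ is uncountable and has Hausdorff dimension zero.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\textbf{Remarks:} The arrivals and the noise are i.i.d., yet the optimal rotation schedule can have any period, or none. At low SNR the rate of a slot grows as the square of its mean amplitude, so a receiver which cannot see the buffer benefits when the energy is concentrated in slots agreed in advance. The small buffer forces the saving slots to be spread out.

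\section{Capacity with an Unquantized Output}
Now let the receiver observe $X_k+N_k$, and let $C_s$ be the capacity. Define
\begin{gather}
\Psi_\gamma(\omega)=(1-\gamma)^2\sum_{n\ge2}\gamma^{n-1}\sum_{i=1}^{n-1}(n\omega-i)^+,\qquad 0<\gamma<1,\notag\\
a_\lambda=1-\frac{\lambda^2}{1-\lambda},\qquad t_\lambda=2(1-2\lambda)\Big(1+\frac1\lambda\Big)a_\lambda,\notag\\
F_0(\omega)=a_\lambda^2+\frac{\lambda^2}{1-\lambda^2}\Big[(1-t_\lambda)\,\omega-2(1-2\lambda^2)\Psi_\lambda(\omega)\Big].\label{F0}
\end{gather}

\begin{theorem}\label{T4}
For all $\Gamma$, $J$ and arrivals satisfying (\ref{supp}), as $\sigma\to\infty$,
\[
C_s=\frac{\kappa}{2\sigma^2}+O(\sigma^{-3}),\qquad
\kappa=\lim_{n\to\infty}\frac1n\max_{\mathbf u}\sum_{k=1}^n\Big(\E\sqrt{u_k(S_k)}\Big)^2 .
\]
In the setting of Theorem \ref{T3}, $\kappa=\max_\omega F_0(\omega)$, and the maximizer has all the properties listed there.
\end{theorem}
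\begin{proof}
See Appendix D.
\end{proof}

\subsection*{Example}
Numerically, the maximizer of (\ref{F0}) is $0$ up to $\lambda\approx0.402$, is $1/3$ from about $0.424$ to $0.451$, and is $1/2$ beyond $\lambda\approx0.465$. At $\lambda=0.49$ the greedy policy gives $F_0(0)\approx0.280$, while $\kappa\approx0.376$. Saving in alternate slots thus raises the low SNR rate by about a third.

\section{Conclusions}
We have considered a peak limited energy harvesting transmitter with a finite quantized buffer, arrivals of full support and no BSIR. With hard decisions and at low SNR, Markov schedules achieve the capacity exactly. For a unit buffer with unit peak energy, under (\ref{twist}), a rotation schedule is optimal, and it is aperiodic for uncountably many arrival laws. We have not estimated the threshold $\sigma_0$. The form of the optimal schedules for larger buffers, and the exact optimum for an unquantized output, are not determined here.

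\section*{Appendix A\\ Proof of Theorem 1}
Put $\delta=\operatorname{erf}(\sqrt J/(\sigma\sqrt2))$, $\alpha(x)=\operatorname{erf}(x/(\sigma\sqrt2))/\delta$ and $\rho=(1+\delta)/(1-\delta)$. Then
\[
P(W_k=z\mid X_k=x)=\tfrac12(1+z\delta\alpha(x)),\qquad z=\pm1 .
\]
As $\sigma\to\infty$, $\delta\to0$ and $\alpha(x)\to x/\sqrt J$. We take $\delta$ small. The bound on $\delta$, the positive constants $c,c',\dots$ and the constants in $O(\cdot)$ depend only on $\Gamma,J,\epsilon$, and never on $n$. With $h$ the binary entropy, let
\[
G(m)=\frac2{\delta^{2}}\Big[\ln2-h\Big(\frac{1+\delta m}2\Big)\Big]=\sum_{i\ge1}\frac{\delta^{2i-2}m^{2i}}{i(2i-1)} .
\]

Consider one slot in which the buffer has law $\beta$ and $X$ is drawn from a feasible kernel $\nu(x|s)$ given $S=s$. Let $E'$ be the next buffer level and $\bar\beta$ its law. Put $m=\E\,\alpha(X)$ and $\chi(e)=\E[\alpha(X)1\{E'=e\}]$. Given the output $z$, the law of $E'$ is
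\begin{equation}\label{filter}
\beta^z=\frac{\bar\beta+z\delta\chi}{1+z\delta m}.
\end{equation}
Define
\[
g_\nu(\beta)=G(m),\qquad P_\nu\varphi(\beta)=\sum_{z=\pm1}\frac{1+z\delta m}2\,\varphi(\beta^z).
\]
If $\varphi$ is convex, $P_\nu\varphi(\beta)$ is convex in $\beta$ and in $\nu$ separately, because each term is the perspective of $\varphi$ composed with a linear map. We identify a rule $u$ with the kernel $X=\sqrt{u(S)}$. For finite schedules set $V_\emptyset=0$ and
\[
V_{u_1\cdots u_n}=g_{u_1}+P_{u_1}V_{u_2\cdots u_n}.
\]
With $\beta_1$ the point mass at $0$, the chain rule gives $V_{u_1\cdots u_n}(\beta_1)=2\delta^{-2}(n\ln2-H(Z^n))$. Lipschitz constants refer to the $\ell^1$ norm, and $\vartheta=1-\epsilon/2$.

\begin{lemma}\label{L1}
For every rule, $\Lip(P_u\varphi)\le\vartheta\Lip(\varphi)$. Each $V_{\mathbf u}$ is convex with $\Lip(V_{\mathbf u})=O(1)$. If $\mathbf u$ and $\mathbf u'$ differ only in the $j$th rule, then $V_{\mathbf u}-V_{\mathbf u'}=O(1)$ and $\Lip(V_{\mathbf u}-V_{\mathbf u'})=O(\vartheta^j)$.
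\end{lemma}
\begin{proof}
Every level moves to $\Gamma$ with probability at least $\epsilon$, so $\beta\mapsto\bar\beta$ contracts by $1-\epsilon$. The maps $\beta\mapsto\beta^z-\bar\beta$ have Lipschitz constant $O(\delta)$. So do the two weights in $P_u$, which sum to one. This gives the first claim, and the second follows from the recursion. For the third, write
\[
V_{\mathbf u}-V_{\mathbf u'}=P_{u_1}\cdots P_{u_{j-1}}(V_{u_ju_{j+1}\cdots}-V_{u_j'u_{j+1}\cdots}).
\]
The bracket is $O(1)$ and has Lipschitz constant $O(1)$.
\end{proof}

Let $V_n^*=\max V_{u_1\cdots u_n}(\beta_1)$. By Lemma \ref{L1}, $V^*_{n+l}=V_n^*+V_l^*+O(1)$. Hence $V_n^*=nV^*+O(1)$ for some $V^*$.

\medskip\noindent\textbf{Achievability:} Draw the signs $\xi_k$ i.i.d.\ uniformly. Then $W^n$ is uniform, and the information density is $\ln(2^nP(Z^n))$, with mean $n\ln 2-H(Z^n)$. Its conditional mean given $Z^k$ is
\[
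\ln(2^kP(Z^k))+\tfrac{\delta^2}2V_{u_{k+1}\cdots u_n}(\beta_{k+1}),
\]
where $\beta_{k+1}$ is the law of $E_{k+1}$ given $Z^k$. By Lemma \ref{L1} this martingale has bounded increments, so the variance is $O(n)$. Random coding \cite{VH} therefore achieves every rate below $R(\mathbf u)$. Concatenating optimal schedules of lengths $1,2,3,\dots$ gives a schedule with $R(\mathbf u)=\delta^2V^*/2$.

\medskip\noindent\textbf{Converse:} A \emph{strategy} is any feasible choice of $X_k$ as a function of $Y^k$, $k\le n$. Its value is $v=2\delta^{-2}(n\ln2-H(W^n))$. Let $v_n^*$ be the supremum of the values. Each message $M$ determines a strategy, so
\[
I(M;W^n)\le n\ln2-H(W^n|M)\le\delta^2v_n^*/2 .
\]
By Fano's inequality it is enough to prove $v_n^*\le V_n^*$.

\smallskip\emph{Step 1: One slot.} Given a kernel $\nu$, let $U$ be a random rule whose values $U(s)$, $s<K$, are independent, with $U(s)$ distributed as $X^2$ given $S=s$. Put
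\[
\iota(\nu)=\sum_{s<K}\big(1-\max_iP(U(s)=i)\big).
\]
We claim that for convex $\varphi$ with $\Lip(\varphi)=O(1)$,
\begin{equation}\label{one}
g_\nu(\beta)+P_\nu\varphi(\beta)\le\E\big[g_U(\beta)+P_U\varphi(\beta)\big]-c\,\beta(0)^2\iota(\nu).
\end{equation}
Replacing $X$ by $-X$ changes neither side, so assume $m\ge0$. Next replace $X$ by $|X|$ if $S<K$, and by $\sqrt J$ if $S=K$. This keeps $E'$, raises $m$ to some $a=m+d\ge\epsilon$, and changes $\chi$ by $d$ in norm. The first term on the left grows by at least $a^2-m^2\ge\epsilon d$, and the second changes by $O(\delta d)$. So the left side does not decrease.

The new kernel is the mean of the kernel of $U$. Apply Jensen's inequality to both terms. Since $G''\ge2$, the gap in the first is at least
\[
\sum_{s}P(S=s)^2\operatorname{Var}\alpha\big(\sqrt{U(s)}\big).
\]
Here $P(S=s)\ge\epsilon\beta(0)$, and the numbers $\alpha(\sqrt i)$, $0\le i\le J$, are separated by a positive constant. This proves (\ref{one}).

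\smallskip\emph{Step 2: From a strategy to a random schedule.} Fix a strategy. Given $W^{k-1}$, let $\beta_k$ be the law of $E_k$ and $\nu_k$ the kernel of $X_k$ given $S_k$. At states of probability zero, which do not depend on $W^{k-1}$, let $\nu_k$ choose $X=0$. Put $\iota_k=\iota(\nu_k)$. Then $\beta_{k+1}$ is given by (\ref{filter}) with $z=W_k$, and $v=\sum_k\E\,g_{\nu_k}(\beta_k)$. Given $(Y^n,W^n)$, draw independent rules $U_k$ from the kernels $\nu_k$ as in Step 1. Let $\mathbf U=U_1\cdots U_n$ and
\[
\varphi_k=\E[V_{U_{k+1}\cdots U_n}\mid W^n].
\]
Let $\varphi_k^\circ$ be the same function evaluated with $W_k,\dots,W_n$ all replaced by $+1$. It is determined by $W^{k-1}$.

There is no feedback. Therefore changing $j$ outputs multiplies the joint probability of the outputs and any event of the arrivals by a factor in $[\rho^{-j},\rho^j]$. Each conditional probability of $\{U_{k+j}(s)=i\}$ is a ratio of two such probabilities, and so changes by a factor in $[\rho^{-2j},\rho^{2j}]$. Sum over $s$ and over all $i$ except the most likely one. We find that the conditional law of $U_{k+j}$ changes by at most $(\rho^{2j}-1)\iota_{k+j}$ in total variation. By Lemma \ref{L1},
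\begin{equation}\label{priv}
\Lip(\varphi_k-\varphi_k^\circ)\le O(1)\sum_{j=1}^{n-k}\vartheta^j(\rho^{2j}-1)\,\iota_{k+j}.
\end{equation}
The quantity $\varphi(\beta_{k+1})-P_{\nu_k}\varphi(\beta_k)$ is linear in $\varphi$ and is at most $2\Lip(\varphi)$ in absolute value. It has mean zero for $\varphi=\varphi_k^\circ$. So for $\varphi=\varphi_k$ its mean is at most twice the mean of (\ref{priv}). Also, for each value of $W^n$, (\ref{one}) gives
\[
g_{\nu_k}(\beta_k)+P_{\nu_k}\varphi_k(\beta_k)\le\varphi_{k-1}(\beta_k)-c\,\beta_k(0)^2\iota_k .
\]
Take means and sum over $k$. The terms $\E\,\varphi_k(\beta_{k+1})$ telescope, and $\sum_{j\ge1}\vartheta^j(\rho^{2j}-1)=O(\delta)$. Hence
\begin{equation}\label{tele}
v\le\E\,V_{\mathbf U}(\beta_1)-\sum_{k=1}^n\E\big[(c\,\beta_k(0)^2-c'\delta)\,\iota_k\big].
\end{equation}
It remains to deal with the slots in which $\beta_k(0)$ is small.

\smallskip\emph{Step 3: A schedule which cannot empty the buffer can be improved.} Fix $L>\Gamma$ with $3(1-\epsilon)^{L-\Gamma}\le\epsilon/(2\sqrt J)$. Call $t\in\{1,\dots,n-L\}$ \emph{blocked} for $\mathbf u$ if, starting from $E_{t+1}=\Gamma$, no arrival sequence gives $E_{t+L+1}=0$. An empty buffer stays empty when nothing arrives, so the buffer then cannot be empty at the times in between either. Let $N(\mathbf u)$ be the number of blocked times. We claim that
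\begin{equation}\label{block}
V_{\mathbf u}(\beta_1)\le v_n^*-c_1N(\mathbf u).
\end{equation}

Let $P$ be the output law of $\mathbf u$ with positive signs. For fixed outputs $W_k,\dots,W_n$, let $r_k$ be the largest ratio of their likelihoods under two values of $E_k$. Every level moves to $\Gamma$ with probability at least $\epsilon$, so $r_k\le\rho(\epsilon+(1-\epsilon)r_{k+1})$, with $r_{n+1}=1$. Thus $r_k\le2$ for small $\delta$. Consequently
\[
\tilde m_k:=\E[\alpha(X_k)\mid W_j,\,j\ne k]\ge P(Y_k\ge K\mid W_j,\,j\ne k)\ge\epsilon/2 .
\]
The function $f(x^n)=2\delta^{-2}\E[\ln P(W^n)\mid X^n=x^n]$, defined through the channel for all $x^n$, is multilinear in the variables $\alpha(x_k)$. Its $k$th partial derivative is an average of $2\delta^{-1}\operatorname{artanh}(\delta\tilde m_k)$, and so lies in $[\epsilon,3]$. By concavity of entropy, any strategy $X'^n$ has value at least $V_{\mathbf u}(\beta_1)+\E[f(X'^n)-f(X^n)]$.

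For blocked $t$, suppose that $Y_t\ge K$ and that nothing arrives afterwards. The buffer does not empty, so the schedule has a first silent slot $\tau(t)\in\{t+1,\dots,t+\Gamma\}$. Let $X'$ copy the inputs which the schedule would produce from the same arrivals, with two exceptions.
\begin{itemize}
\item If $t$ is blocked, $Y_t\ge K$ and $Y_{t+1}=\dots=Y_{\tau(t)}=0$, it sends $1$ in slot $\tau(t)$.
\item If it lacks the energy to copy the schedule, it spends one quantum less.
\end{itemize}
The first exception creates a deficit of one quantum. The second exception removes it, and so does any arrival of size at least $K$. Hence the deficit never exceeds one, and $X'$ is feasible.

For each blocked $t$, the first exception has probability at least $\epsilon^{\Gamma+1}$ and raises $f$ by at least $\epsilon\alpha(1)\ge\epsilon/\sqrt J$. It leads to the second only if the schedule empties its own buffer while the deficit lasts. This requires that no arrival of size at least $K$ occurs in slots $\tau(t)+1,\dots,t+L$, which has conditional probability at most $(1-\epsilon)^{L-\Gamma}$. The loss in $f$ is then at most $3$. The choice of $L$ gives (\ref{block}).

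\smallskip\emph{Step 4: Conclusion.} By (\ref{filter}), $\beta^z\ge\bar\beta/\rho\ge\bar\beta/2$ componentwise. The buffer transition matrix of $\nu_k$ is the conditional mean of that of $U_k$. Iterating over $L+1$ slots, for $k>L+1$,
\[
\beta_k(0)\ge(\epsilon/2)^{L+1}\,P(k-L-1\text{ is not blocked for }\mathbf U\mid W^n).
\]
For $k\le L+1$ we have $\beta_k(0)\ge(\epsilon/2)^{L+1}$, since $E_1=0$. With $\zeta=\frac12(\epsilon/2)^{L+1}$, it follows that $\sum_kP(\beta_k(0)<\zeta)\le2\,\E N(\mathbf U)$.

Let $c_2=\min\{c\zeta^2/2,\,c_1/(8K)\}$ and take $\delta$ so small that $c'\delta\le c_2$. As $\iota_k\le K$, (\ref{tele}) gives
\[
v\le\E\,V_{\mathbf U}(\beta_1)-c_2\sum_k\E\,\iota_k+\tfrac{c_1}2\,\E N(\mathbf U).
\]
By (\ref{block}),
\begin{equation}\label{stab}
v\le\tfrac12\big(v_n^*+\E\,V_{\mathbf U}(\beta_1)\big)-c_2\sum_{k=1}^n\E\,\iota_k .
\end{equation}
The right side is at most $(v_n^*+V_n^*)/2$. Taking the supremum over strategies gives $v_n^*\le V_n^*$. \hfill$\square$

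\section*{Appendix B\\ Proof of Theorem 2}
Constants may now depend on $(p,q)$, uniformly on compact sets. Up to and including the proof of (a) and (b), the statements about $V$, $\Phi$ and $F$ also hold at $\delta=0$, where $G(m)=m^2$.

Identify $\beta$ with $b=\beta(1)\in[0,1]$, and put
\[
A(b)=P(\hat E\ge1)=1-p+pb,\qquad B(b)=P(\hat E\ge2)=r+qb .
\]
Under rule $w$, let $m_w$ be the mean input and $n_w$ the probability that the buffer is full after the slot. Then $(m_0,n_0)=(A,B)$ and $(m_1,n_1)=(B,A)$. Equation (\ref{filter}) becomes
\[
b^z=(n_w+z\delta B)/(1+z\delta m_w).
\]
The slopes of $n_0$ and $n_1$ are $\ell_0=q$ and $\ell_1=p$. Let $\ell_-$ and $\ell_+$ be the smaller and the larger of these. For a word $\mathbf m=w_1\cdots w_j$, put $P_{\mathbf m}=P_{w_1}\cdots P_{w_j}$, $n_{\mathbf m}=n_{w_j}\circ\dots\circ n_{w_1}$ and $\Lambda_{\mathbf m}=\prod_i\ell_{w_i}$.

A \emph{swap} replaces two adjacent letters $01$ by $10$. For two disjoint swaps, the \emph{mixed difference} of a function is its value with both, plus its value with neither, minus its two values with exactly one.

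\begin{lemma}\label{L2}
For small $\delta$, the mixed difference of $V_{\mathbf w}(b)$ for two swaps at distance $k$ lies in $[c\ell_-^k,\,c'\ell_+^k]$, for all words $\mathbf w$ and all $b$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be the supremum norm and $\pi_z=(1+z\delta m_w)/2$. Both $\pi_z$ and $\pi_zb^z$ are affine in $b$. Hence
\[
(P_w\varphi)''=\sum_z\pi_z\,((b^z)')^2\,\varphi''(b^z).
\]
Since $(b^z)'=\ell_w+O(\delta)$, we get $\|(P_w\varphi)''\|\le\theta\ell_w\|\varphi''\|$ for a fixed $\theta\in(\ell_+,1)$. For affine $\varphi$ we have $P_w\varphi=\varphi\circ n_w$ exactly. Subtracting from a general $\varphi$ its tangent at $n_w(b)$, and using $b^z=n_w+O(\delta)$, gives $(P_w\varphi)'=\ell_w\varphi'\circ n_w+O(\delta)\|\varphi''\|$. Iterate these two estimates. After division by $\Lambda_{\mathbf m}$ the errors form a geometric series in $\theta$. So, uniformly in the length of $\mathbf m$,
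\begin{equation}\label{der}
(P_{\mathbf m}\varphi)'=\Lambda_{\mathbf m}\big[\varphi'\circ n_{\mathbf m}+O(\delta)\|\varphi''\|\big],\qquad
\|(P_{\mathbf m}\varphi)''\|\le\Lambda_{\mathbf m}\|\varphi''\| .
\end{equation}
In particular $\|V_{\mathbf v}''\|=O(1)$, and $V_{\mathbf v}'$ is within $O(\delta)$ of its value at $\delta=0$, for all words $\mathbf v$.

Let $D=V_{10\mathbf v}-V_{01\mathbf v}$. We show that $D'\le-c$. First take $\delta=0$. Put $Q(b)=A(b)^2+B(b)^2-b^2$, so that $Q'(b)=-2\eta(b-b^*)$. Put $\psi(b)=b^2-V_{\mathbf v}(b)$, so that $\psi''\le2$. Direct substitution gives
\begin{gather*}
D=Q\circ A-Q\circ B+\psi\circ A\circ B-\psi\circ B\circ A,\\
A(B(b))-B(A(b))=p(1-p).
\end{gather*}
Therefore
\[
\tfrac12D'(b)\le-\eta\big[pq+(p-q)(r+(p+q)b-b^*)\big]+p^2q(1-p).
\]
The right side is affine in $b$, and is negative at $b=0$ and $b=1$ by (\ref{twist}). Thus for small $\delta$ we have $-c'\le D'\le-c$ and $\|D''\|=O(1)$.

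Suppose the two swaps are preceded by $\mathbf a$, separated by $\mathbf m$ and followed by $\mathbf v$. The mixed difference is $P_{\mathbf a}(P_{10}-P_{01})\varphi$ with $\varphi=P_{\mathbf m}D$. By (\ref{der}), $-\varphi'/\Lambda_{\mathbf m}$ lies between two positive constants. Also
\[
(P_{10}-P_{01})\varphi=\varphi\circ B\circ A-\varphi\circ A\circ B+O(\delta)\|\varphi'\| .
\]
This lies between two positive multiples of $\Lambda_{\mathbf m}$, and the averaging operator $P_{\mathbf a}$ preserves such bounds.
\end{proof}

For $\mathbf w\in\{0,1\}^{\mathbb Z}$ define
\[
\Phi(\mathbf w)=\lim_{k\to\infty}P_{w_{-k}}\cdots P_{w_{-1}}g_{w_0}(b).
\]
By Lemma \ref{L1} the convergence is geometric and the limit does not depend on $b$. So $\Phi$ is H\"older: changing the letters outside $[-k,k]$ has an effect exponentially small in $k$. With $\mathsf S$ the shift,
\begin{equation}\label{birk}
V_{w_1\cdots w_n}(b)=\sum_{k=1}^n\Phi(\mathsf S^k\mathbf w)+O(1).
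\end{equation}
Hence $V^*=\max_\mu\int\Phi\,d\mu$, the maximum being over stationary laws. Finitely many changes of letters alter the formal sum $\sum_{k\in\mathbb Z}\Phi\circ\mathsf S^k$ by a convergent series. By dominated convergence, its mixed differences obey the bounds of Lemma \ref{L2}.

Let $\mu_\omega$ be the law of (\ref{rot}) with $x$ uniform on $[0,1)$. If $\omega$ and $\omega'$ are used with the same $x$, then
\begin{equation}\label{coup}
P(w_k\ne w'_k)\le(2|k|+1)\,|\omega-\omega'| .
\end{equation}
So $\mu_\omega$ is weakly continuous in $\omega$. For every phase, the word frequencies of (\ref{rot}) are given by $\mu_\omega$, by equidistribution or by periodicity. Therefore
\[
R(\omega)=\tfrac{\delta^2}2F(\omega),\qquad F(\omega):=\int\Phi\,d\mu_\omega .
\]
The next lemma is a form of Hajek's theorem \cite{Hajek}. We include a proof.

\begin{lemma}\label{L3}
Let $f$ be H\"older, and let all mixed differences of $\sum_kf\circ\mathsf S^k$ be non-negative. Then $\int f\,d\mu\le\int f\,d\mu_\omega$ for every stationary $\mu$ with $\mu(w_0=1)=\omega$. Moreover $\omega\mapsto\int f\,d\mu_\omega$ is concave.
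\end{lemma}
\begin{proof}
Concavity follows by applying the inequality to mixtures of two laws $\mu_{\omega_1}$, $\mu_{\omega_2}$. Laws of periodic orbits are weakly dense among stationary laws \cite{Parth}. So it is enough to treat an orbit of period $n$ with $j$ ones per period, $0<j<n$.

Consider the functions $h:\mathbb Z\to\mathbb Z$ with $w_t=h_t-h_{t-1}\in\{0,1\}$ and $h_{t+n}=h_t+j$. They form a lattice under pointwise minimum and maximum. Let $\tilde f(h)$ be the sum of $f\circ \mathsf S^k$ over one period. Raising $h$ by one at a site modulo $n$ performs one swap in each period. The mixed difference of $\tilde f$ for two such raises is a limit of normalized sums of mixed differences for single swaps, and is non-negative.

If $h\le h'$ and $h\ne h'$, some raise keeps $h$ below $h'$. To find it, start at a site with $h_t<h'_t$, move left while $w_t=1$, and then move right while $w_{t+1}=0$. The strict inequality persists at each move. Thus for any $h,h'$ we can go from $h\wedge h'$ to $h$, and to $h'$, by raises on two disjoint sets of sites. Summing mixed differences over the resulting grid gives
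\[
\tilde f(h\vee h')+\tilde f(h\wedge h')\ge\tilde f(h)+\tilde f(h').
\]

Now let $h$ describe the given orbit. Put $H_t=h_{t+T}-h_T+I$, with $T$ uniform on $\{1,\dots,n\}$ and $I$ independent and uniform on $\{1,\dots,N\}$. Then $\E\tilde f(H)=\tilde f(h)$. Among the laws on the lattice with the same one-dimensional marginals as $H$, choose one that maximizes $\E\tilde f$ and, subject to that, $\E(\sum_{t=0}^{n-1}h_t)^2$. Its support is a chain, since otherwise we could move mass from two incomparable points to their minimum and maximum. So it is the quantile coupling of the marginals.

For $0\le t<n$ and $n<i\le N$,
\[
P(H_t\ge i)=(N-i+1+tj/n)/N .
\]
Outside an event of probability $O(n/N)$, the quantile coupling is therefore $\lfloor tj/n+x\rfloor$ with $x$ uniform on $[1,N+1]$. Letting $N\to\infty$ gives $\tilde f(h)\le n\int f\,d\mu_{j/n}$.
\end{proof}

\noindent\textbf{Parts (a) and (b):} Let $I_\gamma(\mathbf w)=w_0\sum_{k\ge1}\gamma^kw_k$. The mixed difference of its formal sum at distance $k$ is $-(1-\gamma)^2\gamma^{k-1}$. Put $\Sigma_n=w_1+\dots+w_n$. We have $\gamma^k=(1-\gamma)^2\sum_n\gamma^{n-1}(n-k)^+$ and $\binom{\Sigma_n}2=\sum_{i\ge1}(\Sigma_n-i)^+$. So, for stationary $\mu$ of density $\omega$, Jensen's inequality gives
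\begin{equation}\label{ising}
\int I_\gamma\,d\mu=(1-\gamma)^2\sum_{n\ge2}\gamma^{n-1}\sum_{i\ge1}\E(\Sigma_n-i)^+\ge\Psi_\gamma(\omega).
\end{equation}
Equality holds if and only if $|\Sigma_n-n\omega|<1$ a.s.\ for all $n$. This is the case for $\mu_\omega$.

By Lemma \ref{L2}, both $\Phi+c_3I_{\ell_-}$ and $-\Phi-c_4I_{\ell_+}$ satisfy the hypothesis of Lemma \ref{L3}, for a small $c_3>0$ and a large $c_4$. Hence
\begin{gather}
\int\Phi\,d\mu\le F(\omega)-c_3\Big(\int I_{\ell_-}\,d\mu-\Psi_{\ell_-}(\omega)\Big),\label{strict}\\
F+c_3\Psi_{\ell_-}\ \text{is concave},\qquad F+c_4\Psi_{\ell_+}\ \text{is convex}.\label{sand}
\end{gather}
By (\ref{ising}) and (\ref{strict}), $V^*=\max F$. With Theorem \ref{T1} this proves (a). The function $\Psi_\gamma$ is convex with a corner at every rational in $(0,1)$, so (\ref{sand}) proves (b).

\medskip\noindent\textbf{Part (c):} Suppose a finite state scheme has rate $C$. Given $\Theta^n$ it is a strategy, and $I(\Theta^n;W^n)\le\delta^2\E v/2$. Average (\ref{stab}) over $\Theta^n$. Along a subsequence,
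\[
\sum_{k\le n}\E\,\iota_k=o(n),\qquad \E\,V_{\mathbf U}(\beta_1)=nV^*-o(n).
\]
Let $w_k^*=1$ if the scheme would be silent on receiving $Y_k=1-E_k$, and $w^*_k=0$ otherwise. This is a function of the finite Markov chain $(T_k,E_k,\Theta_k)$.

Condition on $(\Theta^n,W^{k-1})$, and let $\theta_k$ be the probability that $U_k$ saves. Whatever the past, $S_k=1$ with probability at least $\epsilon$. Hence $\theta_k\ge\epsilon P(w_k^*=1)$ and $1-\theta_k\ge\epsilon P(w_k^*=0)$. So $U_k$ disagrees with $w_k^*$ with probability at most $2\theta_k(1-\theta_k)/\epsilon\le2\iota_k/\epsilon$. By Lemma \ref{L1}, $\E\,V_{w_1^*\cdots w_n^*}(\beta_1)=nV^*-o(n)$.

The time averaged laws of the chain converge to that of a stationary Markov chain. By (\ref{birk}), the corresponding law $\mu$ of $\{w_k^*\}$ satisfies $\int\Phi\,d\mu=V^*$. By (\ref{strict}), $\mu$ has density $\omega^*$ and gives equality in (\ref{ising}). Thus $|\Sigma_n-n\omega^*|<1$ a.s.\ for all $n$. A stationary finite chain has a cycle of transitions of positive probability. Repeating this cycle gives a periodic sequence all of whose initial segments have positive $\mu$-probability. Its density must equal $\omega^*$, so $\omega^*$ is rational. \hfill$\square$

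\section*{Appendix C\\ Proof of Theorem 3}
Condition (\ref{twist}) holds for $p=q=\lambda$. Let $M^+(\lambda,\omega)$ and $M^-(\lambda,\omega)$ be the right and left derivatives of $(1-\lambda^2)\lambda^{-2}F$ in $\omega$. An interior point is the maximizer if and only if $M^+\le0\le M^-$ there.

\smallskip\emph{The case $\delta=0$.} Here $b_{k+1}=1-2\lambda+\lambda b_k+\lambda w_k$. In the stationary regime $b_0=a_\lambda-\lambda+y$, where $y=\sum_{j\ge1}\lambda^jw_{-j}$. The reward in slot $k$ is $Q(b_k)+b_k^2-b_{k+1}^2$. So $\int\Phi\,d\mu$ is the mean of
\[
Q(b_0)=a_\lambda^2+2(\lambda a_\lambda-1+2\lambda)\,y-(1-2\lambda^2)\,y^2 .
\]
Under $\mu_\omega$ we have $\E y=\lambda\omega/(1-\lambda)$ and, by (\ref{ising}), $\E y^2=\lambda^2(\omega+2\Psi_\lambda(\omega))/(1-\lambda^2)$. Substitution shows that $F$ is the function $F_0$ in (\ref{F0}). Therefore
\[
M^+=1-t_\lambda-2(1-2\lambda^2)\sum_{n\ge1}d_n\lfloor n\omega\rfloor,\qquad d_n=n(1-\lambda)^2\lambda^{n-1}.
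\]
Note that $\sum_nd_n(n-1)/2=\lambda/(1-\lambda)$. We need four facts, for $\lambda\in[1/3,0.49]$.
\begin{enumerate}
\item[(i)] $M^+(1/3,0)=-11/9<0$.
\item[(ii)] $M^-(0.49,1/2)>0$. For $\omega<1/2$ the sum is at most $\lambda/(1-\lambda)-d_2/2<0.84$, while $t_\lambda<0.07$ and $2(1-2\lambda^2)<1.04$.
\item[(iii)] $M^+(\lambda,1/2)<0$. The sum exceeds $\lambda/(1-\lambda)$, so the last term exceeds $2\lambda$. Since $(1+1/\lambda)a_\lambda\ge3/2$, we have $1-t_\lambda\le6\lambda-2\le2\lambda$.
\item[(iv)] $\partial_\lambda M^+\ge1$ for $\omega<1/2$.
\end{enumerate}
To see (iv), note that the three factors of $t_\lambda$ are positive and decreasing, so $-t_\lambda'\ge4(1+1/\lambda)a_\lambda\ge6$. Also $\lfloor n\omega\rfloor$ vanishes for $n\le2$ and is at most $(n-1)/2$, and $d_n'\ge0$ for $n\ge3$. The derivative of the sum is thus at most
\[
\frac{d}{d\lambda}\Big[\frac\lambda{1-\lambda}-\frac{d_2}2\Big]=\frac1{(1-\lambda)^2}+(1-\lambda)(3\lambda-1)\le\frac1{(1-\lambda)^2}+\frac14 .
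\]
The factor $1-2\lambda^2$ is decreasing and at most $2(1-\lambda)^2$. Hence $\partial_\lambda M^+\ge6-4-\frac12$.

\smallskip\emph{Small $\delta>0$.} We let $\lambda$ be complex, as is usual for hidden Markov entropies \cite{HM}. For $|\lambda|\le0.55$ and small $\delta$, the maps $b\mapsto b^z$ send the disc $|b-1|\le2$ into itself. For holomorphic $\varphi$ on this disc, $\sup|(P_w\varphi)'|\le0.6\sup|\varphi'|$. So the limit defining $\Phi$ converges at rate $0.6^k$, uniformly in $\lambda$, $\delta$ and $\mathbf w$.

Let $f$ be $(1-\lambda^2)\lambda^{-2}(\Phi-\Phi|_{\delta=0})$ or its derivative in $\lambda$. By Cauchy's estimate the following hold uniformly in $\lambda\in[1/3,0.49]$: $\|f\|\to0$ as $\delta\to0$, and the letters before time $-k$ affect $f$ by $O(0.6^k)$. By (\ref{coup}), the Lipschitz constant of $\omega\mapsto\int f\,d\mu_\omega$ is at most
\[
O(1)\sum_{k\ge0}(2k+1)\min\{\|f\|,\,0.6^k\},
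\]
which tends to $0$ with $\delta$. Apply this to difference quotients in $\omega$. For small $\delta$, facts (i)--(iii) persist, $M^\pm$ are Lipschitz in $\lambda$, and
\begin{equation}\label{mono}
M^+(\lambda',\omega)-M^+(\lambda,\omega)\ge\tfrac12(\lambda'-\lambda)\qquad(\lambda'>\lambda,\ \omega<1/2).
\end{equation}

\smallskip\emph{The staircase.} By (i)--(iii), $\omega^*\le1/2$, with the values $0$ and $1/2$ at the two ends. By (\ref{mono}) it is non-decreasing. It is continuous because $F$ is jointly continuous and has a unique maximizer. So it takes every value in $[0,1/2]$, including uncountably many irrationals.

For a rational $\omega\in(0,1/2)$, the sum $M^++M^-$ changes sign as $\lambda$ varies. At a zero we have $M^+<0<M^-$ because of the corner, and this persists on a neighbourhood.

Finally, let $\mathcal I\subset(0,1/2)$ be an open interval between consecutive fractions of denominator at most $N$. For $n\le N$, $\lfloor n\omega\rfloor$ is constant on $\mathcal I$. By (\ref{sand}), $M^\pm$ therefore vary on $\mathcal I$ by at most $O(1)\sum_{n>N}nd_n=O(N^22^{-N})$. If $\lambda<\lambda'$ have maximizers $\omega,\omega'\in\mathcal I$, then (\ref{mono}) gives
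\[
\tfrac12(\lambda'-\lambda)\le-M^+(\lambda,\omega')\le M^-(\lambda,\omega)-M^+(\lambda,\omega')=O(N^22^{-N}).
\]
So for every $N$, the parameters with irrational $\omega^*$ are covered by at most $N^2$ intervals of length $O(N^22^{-N})$. Their Hausdorff dimension is zero. \hfill$\square$

\section*{Appendix D\\ Proof of Theorem 4}
Use the notation of Appendix A with $\delta=0$ and $\alpha(x)=x/\sqrt J$. Then $JV_{\mathbf u}(\beta_1)=\sum_ka_k^2$, where $a_k=\E\sqrt{u_k(S_k)}$. So the limit $\kappa=JV^*$ exists. In this appendix $W_k=X_k+N_k$.

\medskip\noindent\textbf{Achievability:} Repeat a schedule of length $n$, with i.i.d.\ uniform signs. At the start of each block let the node act as if its buffer were empty. This is feasible, and it makes the blocks independent uses of one memoryless channel. Since the signs are independent, $I(\xi^n;W^n)\ge\sum_kI(\xi_k;W_k)$. Using $\ln\cosh t\le t^2/2$,
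\[
I(\xi_k;W_k)\ge\E\ln\frac{e^{\xi_ka_kW_k/\sigma^2}}{\cosh(a_kW_k/\sigma^2)}\ge\frac{a_k^2}{2\sigma^2}-\frac{J^2}{2\sigma^4}.
\]
Optimizing the schedule and letting $n\to\infty$ gives the lower bound.

\medskip\noindent\textbf{Converse:} Let $|X|\le\sqrt J$, and let $\mathcal L$ be the density of the law of $X+N$ with respect to $\mathcal N(0,\sigma^2)$. Under the latter law, with $X'$ an independent copy of $X$,
\[
\E(\mathcal L-1)^2=\E\,e^{XX'/\sigma^2}-1=(\E X)^2/\sigma^2+O(\sigma^{-4}),
\]
and $\E|\mathcal L-1|^3=O(\sigma^{-3})$. Since $t\ln t\le(t-1)+\frac12(t-1)^2+\frac12|t-1|^3$, the divergence $\E[\mathcal L\ln\mathcal L]$ is at most $(\E X)^2/(2\sigma^2)+O(\sigma^{-3})$. Now $I(M;W^n)$ is at most the mean divergence of the law of $W^n$ given $M$ from pure noise. By the chain rule,
\[
I(M;W^n)\le\frac1{2\sigma^2}\sum_{k=1}^n\E\,\bar x_k^2+O(n\sigma^{-3}),\qquad \bar x_k=\E[X_k\mid M,W^{k-1}].
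\]

Let $\varphi_j=J\max V_{u_1\cdots u_j}$. By Lemma \ref{L1} it is convex, with $\Lip(\varphi_j)=O(1)$. Let $\beta_k$ and $\bar\beta_k$ be the laws of $E_k$ and $E_{k+1}$ given $(M,W^{k-1})$. By (\ref{one}) at $\delta=0$,
\[
\bar x_k^2+\varphi_{n-k}(\bar\beta_k)\le\varphi_{n-k+1}(\beta_k).
\]
Any two inputs give output laws within $O(1/\sigma)$ in total variation, so $\E\|\beta_{k+1}-\bar\beta_k\|_1=O(1/\sigma)$. Summing over $k$ gives $\sum_k\E\,\bar x_k^2\le JV_n^*+O(n/\sigma)$. Fano's inequality now yields the upper bound.

The last assertion of the theorem is the case $\delta=0$ of Appendices B and C. \hfill$\square$

\end{document}
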